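# Leveling Down and the Price of the Pareto Principle in Fair Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Chen showed that tightening a parity constraint on a support vector machine can leave every group worse off. We determine when parity levels down and what it costs to prevent this. Under mild regularity conditions, constrained loss minimization protects the worst-off group on every population if and only if the hypothesis class is a product of separate classes, one per group. An improper learner who sees group membership can escape this restriction: for VC dimension $d$ and $k$ groups of comparable size, $\tilde O((d+k)/\alpha^2)$ samples give accuracy $\alpha$, where product classes need $\Omega(kd/\alpha^2)$. Our main result covers learners who may be blind to group membership. For every population and every class containing the constants, a two-group parity constraint can be enforced so that each change of classifier strictly helps the disadvantaged group, with loss at most $\Pi(\kappa)$ times the constrained optimum. Here $\kappa$ is an explicit ratio of costs and utilities, $\Pi(\kappa)=4/(3-\kappa)$ for $\kappa\le1$, and $\Pi(\kappa)=1+\kappa$ for $\kappa\ge1$. No smaller factor suffices. The price is therefore exactly 2 for demographic parity under 0–1 loss, and infinite for equality of opportunity. If parity is replaced by a rising floor on group welfare, one can ensure that no *individual* ever loses, at a price of exactly $e$.

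## 1 Introduction

Derek Parfit's 1991 Lindley Lecture put a simple objection to egalitarians: equality can be reached by making some people worse off and nobody better off [1]. Does this objection reach fair machine learning? If it does, is the fault in a particular model, or in parity itself? And if the harm can be avoided, how much accuracy must be given up?

Hu and Chen [2] answered the first question. Following the solutions of a fairness-constrained SVM as the tolerance $\epsilon$ shrinks, they found tightenings that hurt both protected groups and the learner. Their analysis concerns one model, a surrogate loss and a proxy constraint. It does not say which models behave this way, or whether a different learning rule could meet the same constraint without the harm. We settle both matters for randomized classifiers under exact losses and constraints.

In Section 3, we characterize the hypothesis classes over which constrained loss minimization never levels down. They are exactly those that leave the decisions in each group free of the decisions in the others. Any coupling at all can produce the failure that Hu and Chen observed.

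Fitting a separate model to each of $k$ groups multiplies the required data by $k$. In Section 4, we remove this factor by learning one score from pooled data and thresholding it by group.

Section 5 contains our main result, which does not require the classifier to see group membership. We ask for the smallest factor by which loss must be allowed to exceed the constrained optimum if tightening is never to do harm. Under 0–1 loss the answers are as follows.

| Constraint | Who must not lose as it tightens | Exact price |
|---|---|---|
| Demographic parity, two groups | the worse-off group | $2$ |
| The same, starting from the unconstrained optimum | the worse-off group | $3$ |
| False positive rate parity, two groups | the worse-off group | $4/3$ |
| Equality of opportunity, two groups | the worse-off group | $\infty$ |
| Acceptance rate close to the population's, any groups | the worst-off group | $2$ |
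| Acceptance rate close to the best-off group's, three groups | the worst-off group | $\infty$ |
| Minimum acceptance rate, any groups | every individual | $e$ |

Thus the conflict between parity and the Pareto Principle is usually present under loss minimization, but for some criteria it can always be removed at a small constant cost. The results also separate criteria that are often treated as interchangeable.

### 1.1 Related Work

Kaplow and Shavell [3] showed that non-welfarist evaluations of policy conflict with the Pareto Principle. In classification, Liu et al. [4] studied delayed harms of parity. Ben-Porat, Sandomirskiy and Tennenholtz [5] proved that the group-aware Bayes-optimal classifier helps the disadvantaged group when the constraint equalizes the right utility. The closest recent work is by Yang, Chang and Chen [6]. For two groups and Bayes-optimal classifiers, they prove monotonicity in $\epsilon$ in the aware case and describe when both groups lose in the blind case. These results concern loss minimizers over all functions of the available inputs. They do not characterize hypothesis classes or bound the cost of avoiding harm.

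Mittelstadt, Wachter and Russell [7] proposed minimum-rate constraints as a remedy. Goethals et al. [8] showed that, under a fixed budget and group-wise thresholds, leveling up leads to equality. Holding the budget fixed is also the idea behind the easier case, $\kappa\ge1$, of our Theorem 3. Gölz, Kahng and Procaccia [9] studied the cost of combining equalized odds with other monotonicity axioms. To our knowledge, the characterization in Theorem 1 and the prices in Section 5 are new.

Several of our tools come from elsewhere. Decoupled classes are due to Dwork et al. [10], and reading comparative statics from the edges of a polytope is familiar from demand theory [11]. That one score can be post-processed for many fairness constraints was shown in [12, 13]. Section 4 combines that idea with the online-to-batch method of Okoroafor, Kleinberg and Kim [14] and Foster's randomization between adjacent forecasts [15]. Theorem 4 carries over the randomized doubling and the constant $e$ of online bidding [16]. The pairing of inequality indices with welfare functions is classical [17].

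## 2 Problem Formalization

An individual is a triple $(X,Z,Y)$, where $X\in\mathcal X$ is everything the classifier may see, $Z\in\{1,\dots,k\}$ is her group, and $Y\in\{0,1\}$ is her label. A *population* is a distribution over triples. Outside Section 4 it has finite support, as a training set does, and we identify classifiers that agree on that support. No bound depends on its size.

A classifier $f:\mathcal X\to[0,1]$ gives probabilities of acceptance. As in [18], a learner with class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ may randomize, and so chooses from $\operatorname{conv}\mathcal H$. Given costs $c_0,c_1>0$, her loss is $\ell=\mathrm{FP}+\mathrm{FN}$, where
$$\mathrm{FP}(f)=c_0\,\mathbb E[f(X)(1-Y)],\qquad \mathrm{FN}(f)=c_1\,\mathbb E[(1-f(X))Y].$$

Acceptance is worth $u_y\ge0$ to an individual with label $y$. Group welfare and total welfare are
$$W_z(f)=\frac{\mathbb E[u_Yf(X)\mid Z=z]}{\mathbb E[u_Y\mid Z=z]},\qquad \overline W(f)=\frac{\mathbb E[u_Yf(X)]}{\mathbb E[u_Y]},$$
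with denominators assumed positive. Equalizing the $W_z$ is demographic parity when $(u_0,u_1)=(1,1)$, equality of opportunity when $(u_0,u_1)=(0,1)$, and false positive rate parity when $(u_0,u_1)=(1,0)$. The *standard case* is $c_0=c_1=u_0=u_1=1$.

Given a disparity measure $D$, a classifier is *$\epsilon$-fair* if $D(f)\le\epsilon$. We write $p(\epsilon)$ for the optimal loss among $\epsilon$-fair classifiers in the learner's set.

**Definition 1.** A *path* assigns an $\epsilon$-fair classifier $f_\epsilon$ to each $\epsilon\ge0$. It *levels down* if $\min_zW_z(f_{\epsilon'})<\min_zW_z(f_\epsilon)$ for some $\epsilon'<\epsilon$. It has a *strong Pareto violation* if, for some $\epsilon'<\epsilon$, every group has strictly lower welfare and the learner has strictly higher loss at $\epsilon'$ than at $\epsilon$.

## 3 Correspondence between Leveling Down and Coupling

In this section and the next, $\mathcal X$ is a disjoint union of sets $\mathcal X_1,\dots,\mathcal X_k$, and members of group $z$ lie in $\mathcal X_z$. A blind class is the special case in which these sets are copies of one feature space and every hypothesis treats the copies alike.

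A regulator names a set $J$ of at least two groups present in the population and uses
$$D(f)=\max_{z\in J}W_z(f)-\min_{z\in J}W_z(f).$$
Definition 1 then refers to the groups in $J$. For $k=2$ this is the usual constraint $|W_1-W_2|\le\epsilon$.

**Definition 2.** $\mathcal H$ is *regular* if it contains both constants, is closed under $h\mapsto1-h$, and contains for each $z$ a hypothesis that is nonconstant on $\mathcal X_z$. It is *decoupled* if $\mathcal H|_S=\prod_z\mathcal H|_{S\cap\mathcal X_z}$ for every finite $S\subseteq\mathcal X$.

We need two lemmas, both proved in the Appendix. The first describes the optimum when groups can be treated separately.

**Lemma 1.** *Let $L_1,\dots,L_k$ be continuous convex functions on $[0,1]$ with minimizers $r_z^*$. There are closed intervals $I_\epsilon$, with $I_{\epsilon'}\subseteq I_\epsilon$ for $\epsilon'<\epsilon$, having the following property. If $r_z(\epsilon)$ is the point of $I_\epsilon$ nearest $r_z^*$, then $r(\epsilon)$ minimizes $\sum_zL_z(r_z)$ subject to $\max r-\min r\le\epsilon$, and $I_\epsilon=[\min r(\epsilon),\max r(\epsilon)]$.*

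The second finds, in any coupled class, a direction along which two groups must lose together. It comes from a minimal labeling that the class realizes within each group but not jointly. The neighbors of that labeling span a simplicial face.

**Lemma 2.** *If $\mathcal H$ is regular and not decoupled, there are a finite set $S$, an edge $[h,h']$ of $\operatorname{conv}(\mathcal H|_S)$, points $a,c\in S$ in one group and a point $b\in S$ in another, such that*
$$h(a)=h(b)=1,\qquad h'(a)=h'(b)=0,\qquad h(c)=0.$$

**Theorem 1.** *Fix any costs and utilities, and let $\mathcal H$ be regular.*

*(a) If $\mathcal H$ is decoupled, then for every population and every $J$, some path of loss minimizers does not level down.*

*(b) If $\mathcal H$ is not decoupled, then for every $\delta\in(0,1/4)$ there are a population, a pair $J$ and a tolerance $\epsilon$ for which the unconstrained and $\epsilon$-fair minimizers are unique. Both groups have welfare above $1-\delta$ under the first and below $1/2+\delta$ under the second. Hence every path of minimizers has a strong Pareto violation.*

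*Proof.* (a) The learner's polytope is a product over groups. Let $L_z(r)$ be the least loss that group $z$ can contribute when its welfare is $r$. This function is convex and piecewise linear, and it is defined on all of $[0,1]$ because $\mathcal H$ contains the constants. Optimize the groups outside $J$ separately and apply Lemma 1 to the rest. The least welfare is the left endpoint of $I_\epsilon$, which never falls as $\epsilon$ decreases.

(b) Take the objects of Lemma 2, and say that $a,c$ lie in group 1 and $b$ in group 2. Put $J=\{1,2\}$, $P=\operatorname{conv}(\mathcal H|_S)$, $\eta=\delta/2$ and $f^\theta=h'+\theta(h-h')$.

We first choose weights $w$ on $S$, summing to one in each group, which will give $W_z(f)=\sum_{x\in S\cap\mathcal X_z}w(x)f(x)$. With $w(a)=1-\eta$, $w(c)=\eta$ and $w(b)=1$,
$$W_2(f^\theta)=\theta,\qquad G(\theta):=W_2(f^\theta)-W_1(f^\theta)=\eta\big(\theta-(1-\theta)h'(c)\big).$$
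Set $\theta_0=1/2+\eta$. Then $G$ has positive slope and $G(\theta_0)>0$. Both welfares exceed $1-\delta$ at $\theta=1$ and are below $1/2+\delta$ at $\theta_0$. These inequalities are strict, so we may perturb $w$ to be positive on all of $S$ while keeping them. After doing so, set $\epsilon=G(\theta_0)$.

Let $\gamma$ be a linear functional whose maximizers over $P$ are exactly $[h,h']$. For small $\rho>0$, the functional $\gamma'=\gamma+\rho(h-h')$ has the unique maximizer $h$ over $P$. It also has the unique maximizer $f^{\theta_0}$ over the polytope $P\cap\{D\le\epsilon\}$, because $f^{\theta_0}$ is the feasible point of the edge nearest $h$.

It remains to realize $w$ and $\gamma'$ by a population. Let $U(y)=u_0(1-y)+u_1y$. The function $\varphi(y)=(c_1y-c_0(1-y))/U(y)$ is continuous on $(0,1)$ and takes both signs. For small $\tau>0$ we can therefore choose $y(x)$ with $\varphi(y(x))=\tau\gamma'(x)/w(x)$ for every $x\in S$. Give $x$ mass proportional to $w(x)/U(y(x))$, and set $\Pr[Y=1\mid X=x]=y(x)$. The welfare weights are then $w$, and $\ell(f)$ is a constant minus a positive multiple of $\gamma'\cdot f$. ∎

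Part (b) applies to every regular blind class. It also applies to halfspaces with a shared slope and group-specific intercepts, which cannot order two feature vectors oppositely in two groups. The failure found in [2] therefore survives the removal of the hinge loss and the covariance proxy, and it survives giving the model access to the protected attribute.

## 4 An Algorithm that Pools Data without Leveling Down

A decoupled class containing a blind class of VC dimension $d$ has VC dimension at least $kd$. Learning it to excess loss $\alpha$ takes $\Omega(kd/\alpha^2)$ samples [19]. By Theorem 1, enlarging the class to a regular one that never levels down always incurs this cost. We now compete with the original class without incurring it.

We work in the standard case, with all groups named and an arbitrary distribution, under the usual measurability assumptions. Let $\mathcal H$ have VC dimension $d\ge1$ and contain the constants, and let $\alpha,\delta\in(0,1/2)$.

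**Lemma 3.** *From $O\big(((d+k)\log(1/\alpha)+\log(1/\delta))/\alpha^2\big)$ samples one can construct a randomized score $V$, drawn given $X$ from a finite grid in $[0,1]$, such that with probability $1-\delta$,*
$$\mathbb E[g(X)(Y-V)]\le\alpha\quad\text{and}\quad\mathbb E[\mathbf 1\{V\ge\tau_Z\}(Y-V)]\ge-\alpha$$
*for all $g\in\operatorname{conv}\mathcal H$ and all $\tau\in\mathbb R^k$.*

The first condition is imposed on the whole population and not within each group. This is why $d$ and $k$ add. The proof is in the Appendix.

**Algorithm 1.**

1. Learn $V$ as in Lemma 3.
2. On a fresh sample, record the group frequencies $\hat\pi_z$ and the empirical law $\hat\nu_z$ of $V$ in each group.
3. Set $\hat L_z(r)=\int_0^r(1-2\hat Q_z(t))\,dt$, where $\hat Q_z$ is the nonincreasing quantile function of $\hat\nu_z$.
4. Obtain rates $r_z(\epsilon)$ by applying Lemma 1 to the convex functions $\hat\pi_z\hat L_z$.
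5. Let $f_\epsilon$ accept a member of group $z$ when $\hat\nu_z((V,1])+\xi\,\hat\nu_z(\{V\})<r_z(\epsilon)$, where $\xi$ is independent and uniform on $[0,1]$.

**Theorem 2.** *Suppose every group has mass at least $\pi$. With*
$$O\!\left(\frac{(d+k)\log(1/\alpha)+\pi^{-1}\log(k/\delta)}{\alpha^2}\right)$$
*samples, Algorithm 1 achieves the following with probability $1-\delta$.*

*(a) For all $\epsilon$, $D(f_\epsilon)\le\epsilon+\alpha$ and $\ell(f_\epsilon)\le p(\epsilon)+\alpha$.*

*(b) If $\epsilon'<\epsilon$ and $W_z(f_{\epsilon'})<\max_jW_j(f_{\epsilon'})-\alpha$, then $f_{\epsilon'}(x)\ge f_\epsilon(x)$ for every $x\in\mathcal X_z$.*

*Proof.* Let $\pi_z$, $\nu_z$ and $L_z$ be the population versions of the estimates. The Dvoretzky–Kiefer–Wolfowitz inequality [20] says that an empirical distribution function on $n$ points has uniform error above $\alpha$ with probability at most $2e^{-2n\alpha^2}$. Together with Chernoff bounds, it lets us assume that $\sum_z|\hat\pi_z-\pi_z|\le\alpha$ and that each $\hat\nu_z$ has uniform error at most $\alpha$. The $L^1$ distance between quantile functions equals that between distribution functions, so $|\hat L_z-L_z|\le2\alpha$. Also $|\hat L_z|\le1$.

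Let $A\in\{0,1\}$ be the decision in step 5. Under $\hat\nu_z$ it has mean $r_z=r_z(\epsilon)$, and $A(1-2V)$ has mean $\hat L_z(r_z)$. For fixed $\xi$ it is a threshold rule in each group, and $v\mapsto\mathbf 1\{v\ge\tau\}(1-2v)$ has total variation at most 3. Passing from $\hat\nu_z$ to $\nu_z$ thus changes these two means by at most $\alpha$ and $3\alpha$. In particular, $D(f_\epsilon)\le\epsilon+2\alpha$.

Let $g\in\operatorname{conv}\mathcal H$ be $\epsilon$-fair. Its rates are feasible in step 4. Among all rules accepting a fraction $r$ of group $z$, the least mean of the decision times $1-2V$ is $L_z(r)$. Using Lemma 3 at the first and last inequalities,
$$\begin{aligned}
\ell(f_\epsilon)-\mathbb EY=\mathbb E[A(1-2Y)]&\le\mathbb E[A(1-2V)]+2\alpha\\
&\le\textstyle\sum_z\hat\pi_z\hat L_z(r_z)+6\alpha\\
&\le\textstyle\sum_z\hat\pi_z\hat L_z(W_z(g))+6\alpha\\
&\le\textstyle\sum_z\pi_zL_z(W_z(g))+9\alpha\\
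&\le\mathbb E[g(X)(1-2V)]+9\alpha\\
&\le\ell(g)-\mathbb EY+11\alpha.
\end{aligned}$$

For (b), the intervals of Lemma 1 are nested, so $r_z(\epsilon')<r_z(\epsilon)$ implies $r_z(\epsilon')=\max r(\epsilon')$. Such a group is within $2\alpha$ of the highest true rate. Every other group has $r_z(\epsilon')\ge r_z(\epsilon)$, and step 5 is pointwise monotone in $r_z$. Rescaling $\alpha$ and $\delta$ by constants finishes the proof. ∎

## 5 The Price of the Pareto Principle

Algorithm 1 uses group membership at decision time, which is often forbidden. From now on $X$ need not reveal $Z$. Harm can then be unavoidable for any exact loss minimizer, and we ask how far from optimal the learner must go.

### 5.1 Setting up the Price

Let the learner's set $\mathcal F$ be any compact convex set of classifiers containing the constants, such as $\operatorname{conv}\mathcal H$. Let $D$ be any continuous convex function on $\mathcal F$ that vanishes on constants. This includes the usual gaps for demographic parity, equality of opportunity and equalized odds, over any collection of groups, overlapping or not.

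**Definition 3.** A path is *$R$-competitive* if $\ell(f_\epsilon)\le R\,p(\epsilon)$ for every $\epsilon$. It is *welfare-monotone* if, whenever $\epsilon'<\epsilon$,
$$\overline W(f_{\epsilon'})\ge\overline W(f_\epsilon)\quad\text{and}\quad D(f_{\epsilon'})\le D(f_\epsilon),$$
with at least one inequality strict unless $f_{\epsilon'}=f_\epsilon$.

The price depends on a single parameter. Put
$$\kappa=\frac{c_0u_1}{c_1u_0}\in[0,\infty],\qquad
\Pi(\kappa)=\begin{cases}4/(3-\kappa),&\kappa\le1,\\ 1+\kappa,&\kappa\ge1.\end{cases}$$
One unit of false-negative loss destroys some welfare, and $\kappa$ is the false-positive loss needed to restore it.

### 5.2 The Price for Groups

**Theorem 3.**

*(a) If $\kappa<\infty$, then for every population, every $\mathcal F$ and every $D$, there is a welfare-monotone, $\Pi(\kappa)$-competitive path in $\mathcal F$.*

*(b) If $1\le R<\Pi(\kappa)$, there is a two-group population on which every $R$-competitive path has a strong Pareto violation. This holds with $\mathcal F$ the set of all classifiers, for any $D\ge0$ that vanishes exactly when $W_1=W_2$.*

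*(c) If the path must equal a given unconstrained optimum for all large $\epsilon$, then (a) and (b) hold with $2+\kappa$ in place of $\Pi(\kappa)$.*

We outline the argument here and give it in full in the Appendix. At each tolerance, the competitive fair classifiers attain an interval of values of $\overline W$. A monotone choice from these intervals exists provided no looser interval lies entirely above a tighter one.

Total welfare at the tighter tolerance can be raised by mixing with universal acceptance. At the looser tolerance it can be lowered by mixing with universal rejection, or with the tighter optimum. The first choice gives $1+\kappa$ and the second gives $4/(3-\kappa)$. A population with only two feature values shows that nothing better is possible.

The path stays in $\mathcal F$, so uniform convergence bounds for $\mathcal H$ apply to it. Its welfare guarantee can be stated in familiar terms.

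**Corollary 1.** *Let $\kappa<\infty$.*

*(a) Let $F$ be a continuous concave social welfare function of the $W_z$ with $F(t,\dots,t)=t$, and let $D=\overline W-F$ be its inequality index. Some $\Pi(\kappa)$-competitive path strictly raises $F$ whenever tightening changes the classifier. In particular, under the constraint $W_z\ge\overline W-\epsilon$ for all $z$, every change strictly raises the welfare of the worst-off group.*

*(b) For two groups partitioning the population and the constraint $|W_1-W_2|\le\epsilon$, some $\Pi(\kappa)$-competitive path strictly helps the disadvantaged group at every change. Writing $\overline W=\pi_1W_1+\pi_2W_2$, tightening never lowers $\pi_1\phi(W_1)+\pi_2\phi(W_2)$ along this path, for any increasing concave $\phi$.*

*Proof.* Part (a) follows from $F=\overline W-D$, with $F=\min_zW_z$ in the special case.

For (b), number the groups so that an unconstrained optimum $g$ has $W_2\ge W_1$. Restricting $\mathcal F$ to $W_2\ge W_1$ leaves $p$ unchanged, since a classifier with $W_2<W_1$ can be mixed with $g$ until the gap is zero without raising its loss. Apply Theorem 3 to the restricted set. Then $W_1=\overline W-\pi_2D$ rises strictly at every change. Each tightening is a mean-preserving contraction followed by a common nonnegative increase, and neither step lowers the sum. ∎

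On these paths, no classifier is even weakly Pareto dominated by a different, looser one. Both kinds of violation identified in [2] are removed.

With three groups, the comparison to the population average matters. The next result rules out the largest pairwise gap, the ratio used in the four-fifths rule, and every other continuous measure of the rates alone.

**Proposition 1.** *In the standard case, let $D\ge0$ be a fixed function of $(W_1,W_2,W_3)$, not necessarily convex, that is continuous on $(0,1]^3$ and vanishes there exactly when the three rates are equal. For every $R$ there is a population on which every path that is $R$-competitive with the set of all classifiers levels down.*

### 5.3 The Price for Individuals

The Pareto Principle is ultimately about individuals. Under parity, sparing all of them has no finite price, as we note after the proof of Theorem 3(b). We therefore turn to the minimum-rate constraints of [7]. For a floor $t\in[0,1]$, let
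$$q(t)=\min\{\ell(f):f\in\mathcal F,\ W_z(f)\ge t\text{ for all }z\}.$$

**Theorem 4.** *For every population, every $\mathcal F$, and all costs and utilities, there are classifiers $f_t$, not necessarily in $\mathcal F$, such that*
$$\min_zW_z(f_t)\ge t,\qquad\ell(f_t)\le e\,q(t),\qquad f_t(x)\le f_{t'}(x)\ \text{ for all }x\text{ and all }t<t'.$$
*The constant $e$ cannot be reduced, even in the standard case with $\mathcal F$ the set of all classifiers.*

The construction solves the problem at geometrically spaced loss budgets, with a random offset, and never withdraws an acceptance. The proof is in the Appendix.

## 6 Discussion

Whether parity harms the people it is meant to protect depends on the learning rule as much as on the criterion. Exact loss minimization exposes them to harm whenever the model couples the groups. A regulator who specifies only the constraint therefore leaves the welfare outcome open. She can secure it by permitting group-wise thresholds, by also controlling total welfare, or by using floors.

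The results also bear on the choice of criterion. For blind classifiers, demographic parity can always be made to benefit the disadvantaged group at bounded cost, while equality of opportunity cannot. With many groups, comparison to the population average has a bounded price, while comparison to the best-off group does not.

Our prices are worst-case values, and particular populations may be much cheaper. The populations in Theorem 1(b) leave the learner nearly indifferent between decisions. We allow randomization, treat acceptance as a benefit, and ignore later effects such as those in [4]. Algorithm 1 takes time exponential in $d$. The corresponding prices for deterministic classifiers remain open.

## 7 Appendix

### 7.1 Proof of Lemma 1

Let $r_-=\min_zr_z^*$ and $r_+=\max_zr_z^*$. For $\epsilon\ge r_+-r_-$, take $I_\epsilon=[r_-,r_+]$.

For smaller $\epsilon$, clipping a feasible vector to $[r_-,r_+]$ increases neither its cost nor its range. We may therefore confine it to a window $[r_-+x,\ r_+-y]$ with $x,y\ge0$ and $x+y=r_+-r_--\epsilon$. Within a window, the best rates are the points nearest the $r_z^*$, and these include both endpoints. Their cost is a constant plus $A(x)+B(y)$, where
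$$A(x)=\sum_zL_z(\max\{r_z^*,r_-+x\}),\qquad B(y)=\sum_zL_z(\min\{r_z^*,r_+-y\}).$$
Both functions are convex. For each $\epsilon$, choose the optimal pair with least $x$. Consider chosen pairs with $x+y<x'+y'$.

Suppose $\Delta=x-x'>0$. The pairs $(x',y+\Delta)$ and $(x,y'-\Delta)$ have the same respective sums and, by convexity of $B$, no greater total cost. Both are then optimal, contradicting the minimality of $x$.

Suppose $\Delta=y-y'>0$. By convexity of $A$, the pairs $(x+\Delta,y')$ and $(x'-\Delta,y)$ are likewise optimal, contradicting the minimality of $x'$.

Hence $x\le x'$ and $y\le y'$, and the windows are nested. ∎

### 7.2 Proof of Lemma 2

A *pattern* is a labeling of a finite set. It is *realized* if it is the restriction of a hypothesis. It is *forbidden* if it is not realized although its restriction to each group is. Forbidden patterns exist because $\mathcal H$ is not decoupled.

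Let $I$ be an inclusion-minimal set of groups that supports a forbidden pattern, and consider only patterns within these groups. Then $|I|\ge2$. Forbidden patterns meet every group of $I$, are nonconstant, and are closed under complementation. Each contains a minimal one, whose proper restrictions are all realized.

Let $\sigma$ be minimal, with domain $S$, and write $\sigma^x$ for $\sigma$ with its value at $x$ flipped. A hypothesis realizing $\sigma$ on $S\setminus\{x\}$ must realize $\sigma^x$. The function $f\mapsto\|f-\sigma\|_1$ is affine on $[0,1]^S$. On $\mathcal H|_S$ it is at least 1, with equality exactly at the affinely independent points $\sigma^x$. These points therefore span a simplicial face, and each segment $[\sigma^x,\sigma^y]$ with $x\ne y$ is an edge.

*Case 1: some minimal forbidden $\sigma$ has two points in one group.* Since $\sigma$ is nonconstant and meets another group, there are $a$ in this group and $b$ outside it with $\sigma(a)\ne\sigma(b)$. Let $c\ne a$ be another point of $S$ in this group. After complementing if necessary, $\sigma(c)=0$. One of $\sigma^a,\sigma^b$ equals 1 at both $a$ and $b$, and the other equals 0 at both. Take these as $h$ and $h'$.

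*Case 2: every minimal forbidden pattern is a transversal,* meaning that it has exactly one point in each group of $I$. Fix one, $\sigma_0$, with points $a_z$. By regularity, each group has a point $a_z'$ such that all four patterns on $\{a_z,a_z'\}$ are realized.

Let $\sigma$ be any forbidden transversal whose domain $S$ uses $a_z$ or $a_z'$ in each group. It is minimal, by the choice of $I$. Fix a group, let $a$ be the point used there, and let $c$ be its partner. We claim that either the lemma holds, or moving the value of $\sigma$ from $a$ to $c$ gives another forbidden transversal.

By complementation, assume $\sigma(a)=0$. Extend $\sigma^a$ to a pattern $h$ by setting $h(c)=0$.

- Suppose $h$ is realized. Choose $b$ with $\sigma(b)=1$, and let $h'$ be the realized extension of $\sigma^b$ with the least value at $c$. The points of $\operatorname{conv}(\mathcal H|_{S\cup\{c\}})$ that project into $[\sigma^a,\sigma^b]$ form a face of dimension at most two. Its lower side in the coordinate $c$ is $[h,h']$, which is an edge of the required kind.
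- Suppose $h$ is not realized. Then it is forbidden, and so contains a forbidden transversal. That transversal is not $\sigma^a$, so it is $\sigma$ with $a$ replaced by $c$.

This proves the claim. If the lemma failed, repeated application would show that the values of $\sigma_0$, and those of $1-\sigma_0$, are forbidden on every choice of one point from each pair.

Fix $z_0\in I$. By minimality of $I$, some $g\in\mathcal H$ has $g(a_z)=1$ and $g(a_z')=0$ for all $z\in I\setminus\{z_0\}$. Choose whichever of $\sigma_0$ and $1-\sigma_0$ agrees with $g$ at $a_{z_0}$. In each other group, choose the point where $g$ takes the required value. Then $g$ realizes a forbidden transversal, a contradiction. ∎

### 7.3 Proof of Lemma 3

Draw $O((d\log(1/\alpha)+\log(1/\delta))/\alpha)$ points, and let $\mathcal H_0$ contain one hypothesis for each labeling of them that $\mathcal H$ realizes. Symmetric differences of hypotheses form a class of VC dimension $O(d)$. With probability $1-\delta/2$, such a sample meets every set in that class of mass above $\alpha$ [19]. Each $h\in\mathcal H$ is then within $\alpha$ in $L^1$ of a member of $\mathcal H_0$. Sauer's lemma gives $\log|\mathcal H_0|=O(d\log(1/\alpha)+\log(1/\delta))$.

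Use the grid $\{0,1/m,\dots,1\}$ with $m=\lceil1/\alpha\rceil$. Consider the tests $w(x,v)=h(x)$ for $h\in\mathcal H_0$, and $w(x,v)=-\mathbf 1\{v\ge\tau_{z(x)}\}$ for $\tau\in\mathbb R^k$, where $z(x)$ is the group of $x$. There are $N\le|\mathcal H_0|+(m+2)^k$ distinct tests. Run exponential weights over them on $T$ fresh samples. For gains in $[-1,1]$, its regret is $O(\sqrt{T\log N})$ [21].

Let $\bar w$ be the weighted average test before round $t$. Define a random score $V_t$ at every $x$ by the first applicable rule:

- If $\bar w(x,0)\le0$, output 0.
- If $\bar w(x,1)\ge0$, output 1.
- Otherwise, find adjacent grid values with $\bar w(x,v)>0\ge\bar w(x,v+1/m)$, and randomize between them so that $\bar w(x,V_t)$ has mean zero.

In each case $\mathbb E_{V_t}[\bar w(x,V_t)(y-V_t)]\le1/m$ for both $y\in\{0,1\}$. On seeing $(x_t,y_t)$, give test $w$ the gain $\mathbb E_{V_t}[w(x_t,V_t)(y_t-V_t)]$. The regret bound shows that every test has total gain at most $T/m+O(\sqrt{T\log N})$.

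The rule $V_t$ depends only on earlier samples. Let $V$ be $V_t$ for a uniformly random $t$. By Azuma's inequality and a union bound, with probability $1-\delta/2$ every test satisfies
$$\mathbb E[w(X,V)(Y-V)]\le\frac1m+O\!\left(\sqrt{\frac{\log(N/\delta)}{T}}\right).$$
A suitable $T=O(\log(N/\delta)/\alpha^2)$ makes this at most $2\alpha$. Passing from $\mathcal H_0$ to $\operatorname{conv}\mathcal H$ adds at most $\alpha$. Rescale $\alpha$. ∎

### 7.4 Proof of Theorem 3(a)

Define the *surplus* $s(f)=\mathrm{FP}(f)-\kappa\,\mathrm{FN}(f)$. It equals $(c_0/u_0)\,\mathbb E[u_Y(f(X)-Y)]$, so it is an increasing affine function of $\overline W(f)$. It satisfies
$$-\kappa\,\ell(f)\le s(f)\le\ell(f).\tag{1}$$

Mixing with a constant preserves $\epsilon$-fairness, by convexity. Mixing with the constant 1 weakly raises FP and lowers FN, so the loss rises by at most the surplus gained. Mixing with the constant 0 weakly lowers FP and raises FN, so for $\kappa>0$ the loss rises by at most $1/\kappa$ times the surplus removed.

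Put $R=\Pi(\kappa)$ and
$$A_\epsilon=\{f\in\mathcal F:D(f)\le\epsilon,\ \ell(f)\le R\,p(\epsilon)\}.$$
This set is nonempty, compact and convex, so $s(A_\epsilon)$ is an interval $[s_-(\epsilon),s_+(\epsilon)]$.

*Step 1: $s_-(\epsilon)\le s_+(\epsilon')$ whenever $\epsilon'<\epsilon$.* Let $g,g'$ be optimal at $\epsilon,\epsilon'$, with losses $p\le p'$. Mix $g'$ with the constant 1 until the surplus has risen by $(R-1)p'$. If the constant itself is reached first, it lies in $A_{\epsilon'}$ and has the largest possible surplus, so we are done. Otherwise
$$s_+(\epsilon')\ge s(g')+(R-1)p'.\tag{2}$$

Suppose $\kappa\ge1$, so that $R=1+\kappa$. By (1) and (2), $s_+(\epsilon')\ge0$. If $s(g)>0$, mixing $g$ with the constant 0 reaches surplus zero at an extra loss of at most $p/\kappa\le\kappa p$. In either case $s_-(\epsilon)\le0$.

Suppose $\kappa<1$. If $p'\le Rp$, then $g'\in A_\epsilon\cap A_{\epsilon'}$ and we are done. Otherwise let
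$$\theta=\frac{p'-Rp}{p'-p}\in(0,1].$$
The mixture $\theta g+(1-\theta)g'$ is $\epsilon$-fair and has loss $Rp$. By (1),
$$s_-(\epsilon)\le s(g')+\theta(p+\kappa p').$$
In view of (2), it suffices that
$$\begin{aligned}Q_R(p,p')&:=(R-1)p'(p'-p)-(p'-Rp)(p+\kappa p')\\&\phantom{:}=(R-1-\kappa)p'^2-R(1-\kappa)pp'+Rp^2\end{aligned}$$
be nonnegative. For $R=4/(3-\kappa)$ we have $R-1-\kappa=R(1-\kappa)^2/4$, and therefore
$$Q_R(p,p')=R\Big(\frac{1-\kappa}{2}\,p'-p\Big)^2\ge0.$$

*Step 2: monotone total welfare.* Let $m(\epsilon)=\sup_{\eta\ge\epsilon}s_-(\eta)$. By Step 1, $m(\epsilon)\in s(A_\epsilon)$. Choose $g_\epsilon\in A_\epsilon$ with surplus $m(\epsilon)$. This surplus never falls as $\epsilon$ decreases.

*Step 3: monotone disparity.* Given tolerances $\epsilon_1>\dots>\epsilon_n$, start with $g_{\epsilon_1}$. At each later $\epsilon_i$, keep the current classifier if it is $\epsilon_i$-fair, and otherwise switch to $g_{\epsilon_i}$. A kept classifier lies in $A_{\epsilon_i}$ because the optimal loss does not fall under tightening. Along this sequence, $s$ never falls and $D$ never rises.

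For each pair of tolerances, these two inequalities define a closed subset of the compact space $\prod_\epsilon A_\epsilon$. We have shown that finitely many of these subsets always intersect. Hence some path satisfies all of them.

*Step 4: strictness.* For each attained pair of values $(\overline W,D)$, fix one classifier of least loss in $\mathcal F$ with those values, and use it wherever that pair occurs. The path remains fair and $R$-competitive, and it changes only when the pair changes. ∎

### 7.5 Proof of Theorem 3(b) and (c)

We use unnormalized masses, which does not affect ratios of losses.

*Finite $\kappa$.* There are two feature values, $a$ and $b$. Fix $N\ge M>1$. At $a$, place mass $1/c_0$ with label 0 and mass $M/c_1$ with label 1. At $b$, place mass $N/c_0$ with label 0. Then
$$\ell(f)=f(a)+M(1-f(a))+Nf(b).$$
Group 1 takes a fraction $(1-\omega)/2$ of each label at $a$ and half the mass at $b$, where $\omega\in(0,1)$. Group 2 takes the rest. Thus $W_z=\lambda_zf(a)+(1-\lambda_z)f(b)$, with
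$$(1-\omega)\frac{1+\kappa M}{1+\kappa M+N}\le\lambda_1<\lambda_2.$$

For large $\epsilon$ we have $p(\epsilon)=1$. An $R$-competitive classifier then has loss at most $R$, and so $f(a)\ge(M-R)/(M-1)$.

At $\epsilon=0$ only constants are fair. The constant $t$ has loss $M+t(N+1-M)$. Hence $p(0)=M$, and competitiveness forces $t\le(R-1)M/(N+1-M)$.

For small $\omega$ and large $N$, both groups are therefore strictly worse off at $\epsilon=0$, provided that
$$(R-1)M<(1+\kappa M)\frac{M-R}{M-1}.\tag{3}$$
Inequality (3) implies $M>R$, so the learner is strictly worse off too. It is equivalent to $Q_R(1,M)<0$.

If $\kappa\ge1$ and $R<1+\kappa$, the leading coefficient of $Q_R(1,M)$ is negative, and any large $M$ works. If $\kappa<1$ and $R<4/(3-\kappa)$, take $M=2/(1-\kappa)$, which gives
$$Q_R(1,M)=\frac{(1+\kappa)\,(R(3-\kappa)-4)}{(1-\kappa)^2}<0.$$

*Infinite $\kappa$.* Let $\eta=1/(2R)$. At $a$, place mass $1/c_1$ with label 1. At $b$, place mass $\eta/c_1$ with label 1 and mass $N/c_0$ with label 0, where $N>8R$. Split each label as before, with $\omega=1/2$, so that $1/2\le\lambda_1<\lambda_2$.

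For large $\epsilon$ the optimum is $\eta$. An $R$-competitive classifier has loss at most $1/2$, so $f(a)\ge1/2$ and both welfares are at least $1/4$. At $\epsilon=0$, the constant $t$ has loss $(1+\eta)(1-t)+Nt\ge1$, and competitiveness gives $t\le2R/N<1/4$. This proves (b).

*Part (c).* For the upper bound, repeat Section 7.4 with $R=2+\kappa$. Replace $A_\epsilon$ by the given optimum alone whenever that optimum is $\epsilon$-fair, and use it as the representative of its pair in Step 4. Step 1 is trivial if both sets have been replaced. Otherwise, unless the constant 1 lies in $A_{\epsilon'}$, (1) and (2) give $s_-(\epsilon)\le p\le p'\le s_+(\epsilon')$.

For the lower bound with finite $\kappa$, the path now starts with $f(a)=1$ and loss 1. Condition (3) becomes $(R-1)M<1+\kappa M$, which holds for $R<2+\kappa$ when $M>1$ is close to 1. The case $\kappa=\infty$ follows from (b). ∎

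These populations also show that parity cannot spare every individual at a finite price. For any $R$, take $M=2R$ when $\kappa$ is finite. Then $f(a)\ge1/2$ at large $\epsilon$, whereas the fair constant $t$ tends to zero as $N$ grows.

### 7.6 Proof of Proposition 1

Let $\epsilon=D(1,\frac12,\frac12)/2>0$. By continuity, choose $\beta\in(0,1/2)$ with $D(\frac12,\frac{1-\beta}2,\frac12)\le\epsilon$. Use points $a$ and $x_+$ with label 1, and $x_-$ with label 0, distributed as follows.

| Group | Mass | Share at $a$ | Share at $x_+$ | Share at $x_-$ |
|---|---|---|---|---|
| 1 | $\omega$ | $1$ | $0$ | $0$ |
| 2 | $\omega$ | $\beta$ | $1/2-\beta$ | $1/2$ |
| 3 | $1-2\omega$ | $0$ | $1/2$ | $1/2$ |

The perfect classifier has rates $(1,\frac12,\frac12)$, so every competitive path uses it at tolerance $2\epsilon$. Halving its value at $a$ gives an $\epsilon$-fair classifier with loss at most $\omega$. Hence $f=f_\epsilon$ has $f(x_-)=O(R\omega)$ and $1-f(x_+)=O(R\omega)$.

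If the path does not level down, then $W_2(f)\ge1/2$, which gives $\beta(1-f(a))\le f(x_-)/2$. The rates of $f$ are then within $O(R\omega/\beta)$ of $(1,\frac12,\frac12)$. For small $\omega$ this contradicts $D(f)\le\epsilon$. ∎

### 7.7 Proof of Theorem 4

*Upper bound.* Fix an integer $m\ge1$. For each $n\in\mathbb Z$ with $e^{n/m}\ge q(0)$, let $h_n$ maximize $\min_zW_z$ among members of $\mathcal F$ with loss at most $e^{n/m}$. Let $h_*$ be the zero-loss member of $\mathcal F$ if one exists, in which case it is unique, and the constant 0 otherwise. If $q(t)=0$, set $f_t=h_*$.

If $q(t)>0$, let $n(t)$ be the least $n$ with $e^{n/m}\ge q(t)$. For each residue $j$ modulo $m$, let $f_{t,j}$ be the pointwise supremum of $h_*$ and all the $h_n$ with $n\equiv j$ and $n\le n(t)+m-1$. One of these indices is at least $n(t)$, so $f_{t,j}$ meets the floor. Let $f_t$ be the average of the $f_{t,j}$. It meets the floor and is pointwise nondecreasing in $t$.

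The FP of a supremum is at most the sum of the FPs, and its FN is at most that of any term. Also $\mathrm{FP}(h_*)=0$. Since $e^{(n(t)-1)/m}<q(t)$,
$$\ell(f_t)\le\frac1m\sum_{n\le n(t)+m-1}e^{n/m}\le\frac{e}{m(1-e^{-1/m})}\,q(t).$$
The factor tends to $e$ as $m\to\infty$. All three requirements are closed conditions in the compact product of copies of $[0,1]$ indexed by $t$ and the support. A cluster point of these families attains the factor $e$.

*Lower bound.* Suppose the factor $R\ge1$ is always attainable. Fix $\delta>0$, positive integers $K<N$, and $0<\eta\le1/(2N)$. Put $\rho_j=\eta^j$.

Take points $x_1,\dots,x_N$ with label 0 and unnormalized masses $e^{\delta i}$. Add a point $x_-$ with label 0 and mass $Re^{\delta N}/\rho_{N+1}$. Add a point $x_+$ with label 1 and three times the mass of all the other points together.

For $1\le j\le N$, group $j$ has mass $1/N$. It has share $\rho_j$ at each of $x_j,\dots,x_N$, share $1/2-\rho_j$ at $x_+$, and the remainder at $x_-$. One further group contains everyone else, and at least half of it lies at $x_+$.

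Consider the increasing floors $t_j=1/2-\rho_{j+1}$. Accepting just $x_+$ and $x_j$ meets floor $t_j$, so $q(t_j)\le e^{\delta j}$. Write $g_j=f_{t_j}$. The loss bound gives $g_j(x_-)\le\rho_{N+1}$. The loss bound and the floor for group $j$ then give
$$\sum_ie^{\delta(i-j)}g_j(x_i)\le R,\qquad\sum_{i\ge j}g_j(x_i)\ge1-2\eta.\tag{4}$$

Let $y_{li}=g_l(x_i)-g_{l-1}(x_i)\ge0$, with $g_0=0$. Sum the first inequality of (4) over $j\le N$ and the second over $j\le N-K$:
$$\sum_{l,i}y_{li}\sum_{j=l}^Ne^{\delta(i-j)}\le RN,\qquad\sum_{l\le N-K}\ \sum_{i\ge l}(i-l+1)\,y_{li}\ge(1-2\eta)(N-K).$$
For $l\le N-K$ and $i\ge l$, the inequalities $1-e^{-\delta}\le\delta$ and $e^u\ge eu$, the latter with $u=\delta(i-l+1)$, give
$$\sum_{j=l}^Ne^{\delta(i-j)}\ge e^{\delta(i-l)}\,\frac{1-e^{-\delta K}}{\delta}\ge e^{1-\delta}(1-e^{-\delta K})(i-l+1).$$
Combining these bounds,
$$R\ge e^{1-\delta}(1-e^{-\delta K})(1-2\eta)(1-K/N).$$
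Letting $N\to\infty$, then $K\to\infty$, then $\delta\to0$ gives $R\ge e$. ∎
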